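# Self-Enforcing Exploration by Impatient Players in Continuous Games with Payoff Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-looking players who repeatedly play a continuous game while a platform publishes their strategies and a Bayesian belief about an unknown payoff parameter. The players can randomize publicly. Our main result concerns symmetric market games with at least two players, such as multi-market Cournot competition. We assume that returns are strongly decreasing, that some activity is profitable, that capacities are slack, and that any two parameters can be distinguished at a dense set of strategies. Then, for *every* discount factor in $(0,1)$ and every prior on a compact parameter set, some subgame-perfect equilibrium learns the true parameter almost surely. A single optimizing decision maker can fail to do so.

We also study smooth, strongly monotone games with finitely many parameters, Gaussian signals and interior stage equilibria. Suppose that every player faces a first-order externality at every stage equilibrium. If the positive discount factor is small or the noise is large, some equilibrium converges to the complete information Nash equilibrium. In contrast, at a full-support self-confirming fixed point without first-order externalities, no equilibrium of sufficiently impatient players explores.

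## 1. Introduction

Firms learn about demand from the prices that their own output generates, and carriers learn about roads from the trips they make. When a platform pools these observations, exploration becomes a public good. The player who tries an unfamiliar strategy bears its cost, and all rivals see the result.

Wu, Amin and Ozdaglar (2022) analyze this setting for players who adjust myopically to the platform's belief. At a fixed point of their dynamics, the belief predicts payoffs correctly at the strategies in use but may be wrong elsewhere. They observe that small perturbations of play remove the harmful fixed points of concave games. They leave open when utility-maximizing players would choose to explore. This paper addresses that question.

The literature suggests that full learning requires patience.

- A single discounting decision maker can stop learning too early (Rothschild 1974; McLennan 1984). In a regular Gaussian regression model, this happens almost surely at every discount factor (Kaji, Kandori and Yamamoto 2026).
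- Several players may free-ride on each other's experiments (Bolton and Harris 1999), or distort their strategies to control what rivals learn (Aghion, Espinosa and Jullien 1993; Mirman, Samuelson and Schlee 1994).
- Positive results typically let the discount factor tend to one (Aghion et al. 1991; Wiseman 2005; Fudenberg and He 2026), or use a principal who hides information (Mansour et al. 2022).

The closest work is Hörner, Klein and Rady (2022). They show that punishments can overcome free-riding in bandit games as the period length tends to zero. Their equilibria approach the planner's solution, which itself abandons the risky arm before the truth is known.

We keep the discount factor fixed and all information public. Our contributions are as follows.

**Learning at every discount factor.** In symmetric market games satisfying Assumptions 1–2, some equilibrium identifies the true parameter almost surely, whatever the positive discount factor (Theorem 1). Two players suffice. The parameter set may be infinite-dimensional, and the signals need not be Gaussian or weak.

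The main difficulty is that a deviation also changes what everyone learns. This effect need not be small, and continuation payoffs may depend irregularly on the belief. We use punishments that redistribute activity among the players while keeping its total fixed, so that they leave the flow of information unchanged. A redistribution of size $\epsilon$ costs the punished player an amount of order $\epsilon$. Along a suitably selected path, it creates incentives to deviate of order only $\epsilon^2$, however irregular the continuation payoffs are. The difference pays for exploration.

**Complete learning.** In smooth, strongly monotone games (Assumption 3), symmetry is not needed. Suppose that each player's payoff responds at first order to the others' strategies at every stage equilibrium. If players are impatient or signals are noisy, some equilibrium converges to the complete information Nash equilibrium (Theorem 2).

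**Stability without externalities.** In the same class of games, consider a full-support fixed point at which these first-order effects vanish. For small discount factors, it is absorbing in *every* equilibrium. With two parameters and a contraction condition, it is also locally stable, uniformly over equilibria (Theorem 3).

Several ingredients are classical. Our punishments follow Abreu (1986, 1988), and the comparison of first-order losses with second-order gains is familiar from repeated oligopoly with known demand. The function $\Phi$ in Section 4.1 is that of Bergstrom and Varian (1985). The consistency argument adapts Walker (2004), and the stability argument is in the spirit of Smith and Sørensen (2000).

Section 2 presents the model, Section 3 the results, and Section 4 the proofs. Section 5 gives two extensions.

## 2. Model of Learning by Forward-Looking Players

Each player $i\in I=\{1,\dots,n\}$ has a compact convex strategy set $Q_i$ in a Euclidean space, and $Q=\prod_iQ_i$. The true parameter $s^*$ is drawn from a prior $\theta^1$ on a compact metric space $S$. When $S$ is finite, $\theta^1$ has full support. Mean payoffs $u_i^s(q)$ are continuous in $(s,q)$ and bounded in absolute value by $B>0$.

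A superscript $\theta$ denotes an average under the belief $\theta$, as in $u_i^\theta=\int u_i^s\,\theta(ds)$. The stage game with these payoffs is $G(\theta)$. We write $[\theta]$ for the support of $\theta$, and $\theta^*$ for the point mass at $s^*$.

**Belief update.** In stage $k$, the players observe an independent public random draw and choose a profile $q^k$. A signal $y^k$ is then drawn from a density $\phi^{s^*}(\cdot\mid q^k)$ with respect to a fixed $\sigma$-finite measure on a Euclidean space. The platform publishes $q^k$, $y^k$ and the posterior
$$\theta^{k+1}(ds)\propto\phi^s(y^k\mid q^k)\,\theta^k(ds).$$
Realized payoffs carry no further information.

For each $y$, we assume that $\phi^s(y\mid q)$ is positive and continuous in $(s,q)$. By Scheffé's lemma and compactness, the map $(s,q)\mapsto\phi^s(\cdot\mid q)$ is then uniformly continuous into $L^1$.

**Strategy update.** Each player chooses a possibly mixed stage strategy as a Borel function of the public history. Player $i$ maximizes
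$$\mathbb E\sum_{k\ge1}\delta^{k-1}u_i^{s^*}(q^k),\qquad \delta\in(0,1).$$
An *equilibrium* is a profile of such rules that is subgame perfect: after every public history, each rule is a best response given the posterior.

Following Wu, Amin and Ozdaglar (2022), we call $(\bar\theta,\bar q)$ a *fixed point* if $\bar q$ is a Nash equilibrium of $G(\bar\theta)$ and every $s\in[\bar\theta]$ generates the true signal distribution at $\bar q$. Myopic players who start at a fixed point stay there.

## 3. Main Results

### 3.1 Learning at Every Discount Factor

Let $z=\frac1n\sum_iq_i$ denote the average strategy.

**Assumption 1 (Symmetric market game).** There are $n\ge2$ players with a common strategy set $K\ni0$. The signal density depends on $q$ only through $z$, and
$$u_i^s(q)=q_i\cdot P^s(z),$$
where $P^s(z)$ is continuous in $(s,z)$. There are constants $L,\mu,r>0$ such that:

- (a) *Decreasing returns.* Each $P^s$ is $L$-Lipschitz and is the gradient of a $\mu$-strongly concave function $\Pi^s$, with $\Pi^s(0)=0$.
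- (b) *Some activity is profitable.* For each belief $\theta$, some $z\in K$ satisfies $z\cdot P^\theta(0)>0$.
- (c) *Capacities are slack.* If $z\cdot P^s(z)>0$ for some $s$, then $(1+r)z\in K$.

In Cournot competition, $q_i$ lists a firm's output in each market and $P^s$ lists prices net of unit costs. In splittable routing with elastic demand, $q_i$ lists a carrier's edge flows and $P^s$ lists the negated edge costs, with the value of a trip added on a common entry edge.

**Assumption 2 (Identifiability).** For any $s\ne s'$, the set of $z$ at which $s$ and $s'$ generate different signal distributions is dense in $K$.

This assumption allows the parameters to be indistinguishable at exactly the strategies that myopic players choose.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. For every $\delta\in(0,1)$ and every prior, there is an equilibrium in which the following hold with probability 1.*

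1. *The belief $\theta^k$ converges weakly to $\theta^*$. If $S$ is finite, it converges exponentially fast.*
2. *The most that a player could gain in the continuation game at stage $k$, by being told $s^*$ and then deviating, tends to zero.*

The second statement says that play is asymptotically an equilibrium of the repeated game with known parameter. It does not say that play converges to the Nash equilibrium of the stage game. We obtain that conclusion next, under different assumptions.

### 3.2 Complete Learning

**Assumption 3 (Smooth game).** The set $S$ is finite, and $y=m^s(q)+\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector. Mean payoffs have the form $u_i^s(q)=f_i(q,m^s(q))$, and the functions $f_i$ and $m^s$ are smooth. For some $\mu>0$, the fields $v^s=(\nabla_{q_i}u_i^s)_{i\in I}$ satisfy
$$(v^s(q)-v^s(q'))\cdot(q-q')\le-\mu|q-q'|^2.$$
For every $\theta$, the unique Nash equilibrium $\mathrm{EQ}(\theta)$ of $G(\theta)$ lies in the interior of $Q$.

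Below, $\nabla u_i$ denotes the gradient with respect to the whole profile. Its own-strategy block vanishes at $\mathrm{EQ}(\theta)$, so there it measures the externality that the others impose on player $i$.

**Theorem 2.** *Suppose that Assumption 3 holds and that $\nabla u_i^\theta(\mathrm{EQ}(\theta))\ne0$ for all $i$ and $\theta$. Suppose also that either*

- *(a) $\sigma$ is fixed and $\delta>0$ is sufficiently small, or*
- *(b) $\delta\in(0,1)$ is fixed and $\sigma$ is sufficiently large.*

*Then, for every prior, there is an equilibrium in which $q^k\to\mathrm{EQ}(\theta^*)$ with probability 1.*

This is complete learning in the sense of Wu, Amin and Ozdaglar (2022), and it requires no identifiability. In both cases the private return to an experiment is small, so exploration is sustained by punishments.

### 3.3 Stability without Externalities

**Theorem 3.** *Suppose that Assumption 3 holds. Let $(\bar\theta,\bar q)$ be a fixed point with $[\bar\theta]=S$ and $\nabla u_i^{\bar\theta}(\bar q)=0$ for all $i$. There are $\delta_0,C>0$ such that, for $\delta\le\delta_0$, every equilibrium has the following properties.*

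1. *After every history with belief $\theta$, the current profile satisfies*
$$\mathbb E|q-\mathrm{EQ}(\theta)|^2\le C\delta|\theta-\bar\theta|^2.$$
*In particular, if $\theta^1=\bar\theta$, then $(\theta^k,q^k)=(\bar\theta,\bar q)$ for all $k$, almost surely.*

2. *Suppose that $S=\{s_1,s_2\}$. Let $\Lambda$ be the derivative at $\bar\theta$ of $\sigma^{-1}(m^{s_2}-m^{s_1})(\mathrm{EQ}(\theta))$ with respect to $\log(\theta(s_2)/\theta(s_1))$. If $\mathbb E\log|1+\Lambda\cdot\xi|<0$, then*
$$\Pr\big((\theta^k,q^k)\to(\bar\theta,\bar q)\big)\ge1-C|\theta^1-\bar\theta|^\alpha,$$
*where $\alpha>0$ does not depend on $\delta$, the prior or the equilibrium.*

The gradient condition holds automatically for a single player, in common-interest games and in two-player zero-sum games. The logarithmic condition holds whenever $\Lambda$ is small and nonzero. Thus the externality hypothesis of Theorem 2 cannot be dropped.

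### 3.4 Examples

**Example 1 (Cournot competition).** Consider the duopoly of Wu, Amin and Ozdaglar (2022), with Gaussian price noise. Outputs lie in $[0,3]$, and the mean price is either $2-(q_1+q_2)$ or $4-3(q_1+q_2)$. Myopic firms with a uniform prior produce $1/2$ each and never learn. Theorems 1 and 2 both apply to this game.

Theorem 1 also covers nonparametric uncertainty. One may take $S$ to be any family of real-analytic demand curves that is compact in the uniform norm and satisfies Assumption 1.

**Example 2 (An untried market).** Two firms serve two markets, with $K=[0,3]^2$ and
$$P^s(z)=(1-2z_1,\ s-2z_2),\qquad s\in\{-1,1\}.$$
The platform observes $z_2(s-2z_2)$ with Gaussian noise. If the prior mean of $s$ is negative, myopic firms never enter the second market, and even a small entry has a first-order cost. By Theorem 1, the firms can learn $s$ in equilibrium for every $\delta>0$.

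**Example 3 (Monopoly and duopoly).** Let outputs lie in $[0,3]$. Let the mean price be $1+s(1-\sum_iq_i)$, with $s\in\{1/2,3\}$ and Gaussian noise.

A monopolist has a fixed point at $\theta(3)=1/5$ with output $1$, although the optimal output is $3/2$ or $2/3$. For large $\sigma$ and small $\delta$, Theorem 3 shows that an optimizing monopolist converges to this point with high probability from nearby priors.

A duopoly has a fixed point at $\theta(3)=3/5$. By Theorem 2, equally impatient duopolists have an equilibrium that converges to the true Cournot outputs from every prior.

## 4. Proofs of Main Results

### 4.1 Proof of learning at every discount factor

The proof has three steps. Lemma 1 bounds every player's gain from deviating by the increment of a single function of the average. Lemma 2 constructs an exploring path along which this function, plus continuation profit, is almost maximized. Lemma 3 supplies a punishment that outweighs the remaining error.

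In this subsection, $c$ and $C$ denote positive constants that depend only on the game and $\delta$. Set $R=\max_{z\in K}|z|$ and
$$\pi^\theta(z)=z\cdot P^\theta(z),\qquad \Phi^\theta(z)=\pi^\theta(z)+(n-1)\Pi^\theta(z).$$
Thus $\pi^\theta(z)$ is each player's profit when all play $z$.

**Lemma 1.** *Let $q$ have average $z$, and suppose that $q_i=(1+e)z$ for a scalar $e$. If player $i$ switches to $q_i'$ and the average becomes $z'$, then*
$$u_i^\theta(q_i',q_{-i})-u_i^\theta(q)\le\Phi^\theta(z')-\Phi^\theta(z)-\frac\mu4|z'-z|^2+\frac{R^2L^2}{\mu}e^2.$$

*Proof.* Since $q_i'=(1+e)z+n(z'-z)$, the left side equals
$$\pi^\theta(z')-\pi^\theta(z)+(n-1)(z'-z)\cdot P^\theta(z')+e\,z\cdot\big(P^\theta(z')-P^\theta(z)\big).$$
Strong concavity gives
$$(z'-z)\cdot P^\theta(z')\le\Pi^\theta(z')-\Pi^\theta(z)-\tfrac\mu2|z'-z|^2.$$
The last term is at most $RL|e||z'-z|\le\frac\mu4|z'-z|^2+R^2L^2e^2/\mu$. The claim follows because $n-1\ge1$. $\square$

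A *schedule* is a public rule for recommending an average. It has a Polish state space $X$ and continuous maps $x\mapsto\theta(x)$ and $x\mapsto z(x)$. The next state is a Borel function of the current state, the realized average, the signal and the next public draw. We require that $\theta(x^k)=\theta^k$ after every history.

Let $T_{z'}F(x)$ be the expected value of $F$ at the next state, when the current state is $x$ and the realized average is $z'$. We also require that $T_{z'}F(x)$ be continuous in $(x,z')$ whenever $F$ is bounded and continuous.

Write $\pi(x)=\pi^{\theta(x)}(z(x))$. The discounted profit from following the schedule is the unique bounded continuous solution of
$$V(x)=\pi(x)+\delta T_{z(x)}V(x).$$
Fix a probability measure $\nu$ with full support on $K$.

**Lemma 2.** *For every $\eta>0$, there are a schedule and constants $p,\zeta\in(0,1)$ with the following properties.*

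*(i) For all $x\in X$ and $z'\in K$,*
$$\Phi^{\theta(x)}(z')+\delta T_{z'}V(x)\le\Phi^{\theta(x)}(z(x))+\delta T_{z(x)}V(x)+\eta.$$

*(ii) In every stage, with conditional probability at least $p$ given the past, the recommendation is drawn as $(1-\zeta)z^\circ+\zeta z^\dagger$. Here $z^\circ\in K$, and $z^\dagger\sim\nu$ is independent of $z^\circ$ and the past.*

*Proof.* We solve an auxiliary problem in which beliefs are rounded, and then add rare resets at which the players explore. Fix a small $\rho\in(0,1)$.

*Step 1: Rounded beliefs.* Let $\mathcal C$ be the separable Banach space of continuous functions on $S$. For $\ell\in\mathcal C$, define $\theta_\ell\propto e^\ell\theta^1$. Then
$$\|\theta_\ell-\theta_{\ell'}\|_1\le e^{2\|\ell-\ell'\|}-1.\tag{1}$$
Bayes' rule adds to $\ell$ the function $\lambda(z,y):s\mapsto\log\phi^s(y\mid z)$. This element of $\mathcal C$ is continuous in $z$ for each $y$.

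Let $\mathcal D=\{g_1,g_2,\dots\}$ be a countable dense additive subgroup of $\mathcal C$. For $t\ge0$, let $\langle\ell\rangle_t$ be a random element of $\mathcal D$ that equals $g_j$ with probability proportional to
$$2^{-j}\big(\rho2^{-t}-\|g_j-\ell\|\big)^+.$$
It lies within $\rho2^{-t}$ of $\ell$, and its law is continuous in $\ell$ in total variation.

A *label* is a pair $a=(t,g)$ in the countable discrete set $\mathcal A=\{0,1,\dots\}\times\mathcal D$. After average $z$ and signal $y$, it is updated to
$$a'=\big(t+1,\ g+\langle\lambda(z,y)\rangle_{t+1}\big).\tag{2}$$
Let $M(\cdot\mid a,z)$ be the law of $a'$ when the parameter is drawn from $\theta_g$.

For each $t$, the law of the rounded increment under parameter $s$ is continuous in $(s,z)$ in total variation. This follows from the $L^1$ continuity of $\phi$ and dominated convergence. The continuity is uniform by compactness, and this law does not involve $g$. Hence $M(\cdot\mid(t,g),z)$ has a modulus of continuity in $z$ that *does not depend on $g$*.

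*Step 2: The auxiliary problem.* Let $B'=B/(1-\delta)$, and give $[-B',B']^{\mathcal A}$ the product topology. For $w$ in this set, write $Mw(a,z)=\sum_{a'}M(a'\mid a,z)w(a')$. This is continuous in $(w,z)$ for each $a$. For $a=(t,g)$, define
$$Z(a,w)=\arg\max_{z\in K}\big\{\Phi^{\theta_g}(z)+\delta Mw(a,z)\big\},$$
and let
$$\Gamma(w)=\prod_{a\in\mathcal A}\operatorname{conv}\big\{\pi^{\theta_g}(z)+\delta Mw(a,z):z\in Z(a,w)\big\}.$$

The correspondence $\Gamma$ maps a compact convex subset of a locally convex space into itself. It has nonempty convex values, and its graph is closed by the maximum theorem. Every such correspondence has a fixed point (Glicksberg 1952).

Let $w$ be a fixed point. For each $a$, there is a lottery $\kappa_a$ on at most two points of $Z(a,w)$ such that
$$w(a)=\int\big[\pi^{\theta_g}(z)+\delta Mw(a,z)\big]\,\kappa_a(dz).\tag{3}$$

*Step 3: Exploration.* For labels with $t\ge1$, set $\tilde\kappa_a=\kappa_a$. For labels with $t=0$, let $\tilde\kappa_a$ be the law of $(1-\zeta)z^\circ+\zeta z^\dagger$, where $z^\circ\sim\kappa_a$ and $z^\dagger\sim\nu$ are independent.

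Choose $\zeta>0$ so small that this perturbation changes each of $\pi^{\theta_g}$, $\Phi^{\theta_g}$ and $Mw((0,g),\cdot)$ by at most $\rho$. By Step 1, one value of $\zeta$ works for all $g$.

The states of the schedule are the triples $x=(\ell,a,z)$, with $a=(t,g)$, such that
$$\|\ell-g\|\le\rho(2-2^{-t}),\qquad z\in\operatorname{supp}\tilde\kappa_a.$$
Set $\theta(x)=\theta_\ell$ and $z(x)=z$. After realized average $z'$ and signal $y$, the state changes as follows.

- The first coordinate becomes $\ell'=\ell+\lambda(z',y)$.
- With probability $1-\rho$, the label follows (2). With probability $\rho$, it is *reset* to $(0,\langle\ell'\rangle_0)$.
- The new recommendation is drawn from $\tilde\kappa_{a'}$, where $a'$ is the new label.

The schedule starts with $\ell=0$ and a reset. The rounding errors are summable, so the new triple is again a state. The required continuity of $T$ follows from the continuity of the rounding laws, the $L^1$ continuity of $\phi$ and dominated convergence. Property (ii) holds with $p=\rho$.

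*Step 4: Comparison.* By (1), replacing $\theta_g$ with $\theta_\ell$ changes $\pi$ and $\Phi$ by at most $C\rho$. For every $x$ and $z'$, the actual law of the next label is within $C\rho$ of $M(\cdot\mid a,z')$ in total variation.

Let $\bar V(\ell,a)=\int V(\ell,a,z)\,\tilde\kappa_a(dz)$. Comparing its recursion with (3) gives
$$\sup|\bar V-w|\le C\rho+\delta\sup|\bar V-w|.$$
Consequently $|T_{z'}V(x)-Mw(a,z')|\le C\rho$ for all $x$ and $z'$.

Finally, $z(x)$ maximizes $\Phi^{\theta_g}+\delta Mw(a,\cdot)$ up to an error of $2\rho$. Thus (i) holds with error $C\rho$, which is at most $\eta$ for small $\rho$. $\square$

We now define the punishments. Fix a small $\epsilon<\min\{r,1\}$, and take the schedule of Lemma 2 with $\eta=\epsilon^2$. Write $\pi^\pm$ for the positive and negative parts of $\pi$, and set $\chi(x)=\pi^+(x)/B\in[0,1]$.

Let $q^{(0)}(x)$ be the profile in which everyone plays $z=z(x)$. For $j\in I$, define $q^{(j)}(x)$ by
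$$q_j^{(j)}=(1-\epsilon\chi)z,\qquad q_i^{(j)}=\Big(1+\frac{\epsilon\chi}{n-1}\Big)z\quad(i\ne j).$$
These profiles are feasible by Assumption 1(c), and they all have average $z$. Under $q^{(j)}$, player $j$ earns $\pi-\epsilon B\chi^2$ and every other player earns at least $\pi$.

We suppress the arguments $x$ and $\theta(x)$. Suppose that player $i$ deviates from $q^{(j)}$, for any $j\in\{0,\dots,n\}$, and that the average becomes $z'$. Lemmas 1 and 2 give
$$u_i(q_i',q_{-i}^{(j)})+\delta T_{z'}V\le u_i(q^{(j)})+\delta T_zV-\frac\mu4|z'-z|^2+C_0\epsilon^2,\tag{4}$$
where $C_0=1+R^2L^2/\mu$.

Let $W$ be the best payoff that player $i$ can obtain if the others use $q^{(i)}$ forever:
$$W=\max_{q_i'\in K}\big\{u_i(q_i',q_{-i}^{(i)})+\delta T_{z'}W\big\}.\tag{5}$$
By the contraction principle and the maximum theorem, (5) has a unique bounded continuous solution, and it admits a Borel maximizer. By symmetry, $W$ does not depend on $i$.

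**Lemma 3.** *There is $c_0>0$, independent of $\epsilon$ and of the schedule, such that $V-W\ge c_0\epsilon$ on $X$ for all sufficiently small $\epsilon$.*

*Proof.* The punishment has no effect when profits are nonpositive. We must show that the punished player cannot escape it by steering the belief.

Apply (4) with $j=i$ to a maximizer in (5). This gives
$$V-W\ge\epsilon B\chi^2+\frac\mu4|z'-z|^2-C_0\epsilon^2+\delta T_{z'}(V-W).$$
Follow the maximizing policy from a state $x_0$. Let $z_t$ and $z_t'$ be the recommended and realized averages after $t$ stages, and put
$$H=\mathbb E\sum_{t\ge0}\delta^t\big(\chi(x_t)^2+|z_t'-z_t|^2\big).$$
If $\epsilon B\le\mu/4$, iterating the previous inequality yields
$$V(x_0)-W(x_0)\ge\epsilon BH-\frac{C_0\epsilon^2}{1-\delta}.\tag{6}$$
It remains to bound $H$ from below.

The player's expected stage payoff at $x_t$ is at most $\pi(x_t)+C(\epsilon+|z_t'-z_t|)$. Since $\pi=B\chi-\pi^-$, the Cauchy–Schwarz inequality gives
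$$W(x_0)\le-\pi^-(x_0)+C(\sqrt H+\epsilon).$$
On the other hand, the player can best respond once and then play $0$ forever. Hence $W(x_0)\ge\beta(\theta(x_0),z_0)-C\epsilon$, where
$$\beta(\theta,z)=\max_{b\in K}\ b\cdot P^\theta\Big(z+\frac{b-z}{n}\Big)\ge0.$$
Therefore $\beta+\pi^-\le C(\sqrt H+\epsilon)$ at $x_0$.

The function $\beta+\pi^-$ is continuous on the compact set $\Delta(S)\times K$. We claim that it has no zero. At a zero we would have $\beta=0$ and $0\le\pi\le\beta$, so $\pi=0$. There are two cases.

- If $z\ne0$, strong concavity gives $z\cdot P^\theta((1-\frac1{2n})z)>z\cdot P^\theta(z)=0$. Thus $b=z/2$ earns a positive profit.
- If $z=0$, a small multiple of the vector in Assumption 1(b) earns a positive profit.

Both cases contradict $\beta=0$. So $\beta+\pi^-$ has a positive minimum, and $H\ge c$ for small $\epsilon$. The lemma follows from (6). $\square$

*Proof of Theorem 1.* Choose $\epsilon$ so small that Lemma 3 applies and $C_0\epsilon^2\le\delta c_0\epsilon$. By (4) and Lemma 3, for all $i$, $j$ and $q_i'$,
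$$u_i(q_i',q_{-i}^{(j)})+\delta T_{z'}W\le u_i(q^{(j)})+\delta T_zV.\tag{7}$$

*Strategies.* Equations (5) and (7) imply
$$u_i(q^{(i)})+\delta T_zW\le W\le u_i(q^{(i)})+\delta T_zV.$$
Since $T_z(V-W)>0$, there is a unique continuous $\tau:X\to[0,1]$ such that
$$W=u_i(q^{(i)})+\delta\big[\tau\,T_zV+(1-\tau)\,T_zW\big].\tag{8}$$

Play has modes $0,1,\dots,n$ and starts in mode $0$. In mode $j$ and state $x$, the players use $q^{(j)}(x)$. If exactly one player $i$ deviates, the next mode is $i$. Otherwise, mode $0$ continues, while a mode $j\ge1$ returns to $0$ with probability $\tau(x)$ and continues with the remaining probability.

*Incentives.* Without deviations, the law of the state process does not depend on the mode. Player $i$'s continuation payoff is therefore $V$ in mode $0$, and at least $V$ in every mode $j\notin\{0,i\}$. By (8), it equals $W$ in mode $i$.

In mode $i$, a one-stage deviation by player $i$ earns at most $W$, by (5). In every other mode, (7) shows that it earns no more than compliance. Payoffs are bounded and discounted, so the one-stage deviation principle shows that this profile is an equilibrium.

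*Learning.* Fix $s\ne s'$, and consider the Hellinger affinity
$$A(z)=\int\sqrt{\phi^s(y\mid z)\,\phi^{s'}(y\mid z)}\,dy.$$
It is continuous, at most $1$, and less than $1$ on a dense subset of $K$. For each $z^\circ\in K$, the set $(1-\zeta)z^\circ+\zeta K$ contains a nonempty relatively open subset of $K$. By compactness, there is $\gamma>0$ such that
$$\int A\big((1-\zeta)z^\circ+\zeta z^\dagger\big)\,\nu(dz^\dagger)\le1-2\gamma\qquad\text{for all }z^\circ\in K.$$

By uniform $L^1$ continuity, $s$ and $s'$ have open neighborhoods $U$ and $U'$ with the following property. At every $z$, any mixture of signal densities over $U$ and any mixture over $U'$ have affinity at most $A(z)+\gamma$.

Let $Y_k=\sqrt{\theta^k(U)\theta^k(U')}$. Condition on the past and on the current average. By Bayes' rule, the expectation of $Y_{k+1}$ is $Y_k$ times the affinity of the mixtures under $\theta^k(\cdot\mid U)$ and $\theta^k(\cdot\mid U')$. Lemma 2(ii) then gives
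$$\mathbb EY_k\le(1-p\gamma)^{k-1}.\tag{9}$$

By martingale convergence, $\theta^k$ converges weakly, almost surely, to the conditional law $\bar\theta$ of $s^*$ given the whole history. Also $\theta^k(U)\to\bar\theta(U)$ almost surely for each Borel set $U$. Thus (9) implies $\bar\theta(U)\bar\theta(U')=0$ almost surely.

Countably many rectangles $U\times U'$ cover the complement of the diagonal in $S\times S$. Hence $\bar\theta$ is almost surely a point mass. Since it is the conditional law of $s^*$, it equals $\theta^*$. If $S$ is finite, take $U$ and $U'$ to be singletons. Then (9), Markov's inequality and the Borel–Cantelli lemma give exponential convergence.

For the second statement, couple the signals generated by two nearby parameters under the same continuation rules. Uniform $L^1$ continuity and discounting show that continuation payoffs have a modulus of continuity in $s$ that is common to all profiles of rules. The payoffs under $\theta^k$ and under $\theta^*$ therefore differ by $o(1)$, uniformly over profiles. No deviation is profitable under $\theta^k$, so none gains more than $o(1)$ under $\theta^*$. $\square$

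### 4.2 Proof of complete learning

From now on Assumption 3 holds. Let $\theta'$ be the posterior when $q$ is played at belief $\theta$, and write $T_qF(\theta)=\mathbb EF(\theta')$.

Substitute $y=m^s(q)+\sigma\xi$ in Bayes' rule. Each derivative of $\theta'$ with respect to $(\theta,q)$ is then bounded by $Ce^{C|\xi|}$. Hence $T_qF(\theta)$ is smooth when $F$ is, and
$$|T_qF-T_{q'}F|\le C\operatorname{Lip}(F)\,|q-q'|.\tag{10}$$
The posterior is a bounded Lipschitz function of the log-likelihood ratios. Therefore, with $C$ independent of $\sigma$,
$$\mathbb E|\theta'-\theta|^2\le C\sigma^{-2}\max_{s,s'\in[\theta]}|m^s(q)-m^{s'}(q)|^2.\tag{11}$$

*Proof of Theorem 2.* By the implicit function theorem, $\mathrm{EQ}(\theta)$ and $U_i(\theta)=u_i^\theta(\mathrm{EQ}(\theta))$ are smooth. Let $e_i(\theta)$ be the unit vector in the direction of $\nabla u_i^\theta(\mathrm{EQ}(\theta))$. Let $\gamma>0$ be the least norm of these gradients.

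We use a reference profile $\hat q(\theta)$ and a small $\epsilon>0$, both chosen below. If exactly one player $j$ deviated in the previous stage, the players use
$$\hat q(\theta^k)-\epsilon e_j(\theta^k).$$
At all other histories, which we call *normal*, they use
$$\hat q(\theta^k)+\epsilon^2k^{-1/4}\omega^k,$$
where the public draw $\omega^k$ is uniform on the unit ball. These profiles will be feasible because $\mathrm{EQ}(\theta)$ stays a positive distance from the boundary of $Q$.

*Incentives in case (a).* Let $\epsilon=\delta^{3/2}$ and
$$J_i(\theta,q)=u_i^\theta(q)+\delta T_qU_i(\theta).$$
For small $\delta$, the game with payoffs $J_i(\theta,\cdot)$ is strongly monotone with constant $\mu/2$. Let $\hat q(\theta)$ be its Nash equilibrium. It lies within $C\delta$ of $\mathrm{EQ}(\theta)$, so it is interior. Differentiating the first-order conditions gives $\|\hat q-\mathrm{EQ}\|_{C^1}\le C\delta$. Thus $\hat U_i(\theta)=J_i(\theta,\hat q(\theta))$ satisfies $\operatorname{Lip}(\hat U_i-U_i)\le C\delta$.

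Every prescribed profile is within $C\delta$ of the stage equilibrium. Every continuation payoff is therefore $U_i(\theta)+O(\delta)$. It follows that the continuation payoff at a history that prescribes $q$ is $J_i(\theta,q)+O(\delta^2)$. This equals $\hat U_i(\theta)+O(\delta^2)$ at a normal history. It is at most $\hat U_i(\theta)-\gamma\epsilon+O(\delta^2)$ when $i$ is being punished.

Suppose that player $i$ changes the prescribed profile $q$ to $q'$, and let $h=|q'-q|$. By (10), the gain is at most
$$J_i(\theta,q')-J_i(\theta,q)+C\delta^2h-\gamma\delta\epsilon+C\delta^3.$$
Since $|q-\hat q(\theta)|\le\epsilon$, strong concavity bounds the first difference by $C\epsilon h-\mu h^2/4$. Maximizing over $h$ bounds the gain by $C\delta^3-\gamma\delta^{5/2}$, which is negative for small $\delta$.

*Incentives in case (b).* Let $\hat q=\mathrm{EQ}$. Constants may now depend on $\delta$ but not on $\sigma$. By (11), the belief moves by $O(1/\sigma)$ per stage in expectation, whatever is played. A normal continuation payoff is therefore
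$$\frac{U_i(\theta)}{1-\delta}+O(\epsilon^2+1/\sigma).$$
A punishment lowers it by at least $\gamma\epsilon$, up to the same error. The stage gain from a deviation is $O(\epsilon^2)$. The total gain is thus at most $C(\epsilon^2+1/\sigma)-\gamma\delta\epsilon$. This is negative if we first take $\epsilon$ small and then take $\sigma$ large.

*Convergence.* On the equilibrium path, $\theta^k\to\bar\theta$ and $q^k\to\bar q=\hat q(\bar\theta)$ almost surely. Fix $s^*$, and let $\Delta_s=(m^s-m^{s^*})/\sigma$. The log-likelihood ratio of $s$ to $s^*$ is
$$\sum_k\Big(\Delta_s(q^k)\cdot\xi^k-\tfrac12|\Delta_s(q^k)|^2\Big).$$
By the martingale strong law, it tends to $-\infty$ whenever $\sum_k|\Delta_s(q^k)|^2=\infty$. So this last sum is almost surely finite for $s\in[\bar\theta]$, and in particular $\Delta_s(\bar q)=0$.

The summands are bounded. By the conditional Borel–Cantelli lemma, their conditional expectations given the history before $\omega^k$ also have a finite sum. Each such expectation is at least the conditional variance of $\Delta_s(q^k)$, which is
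$$\epsilon^4k^{-1/2}\big(c\,|\nabla\Delta_s(\bar q)|^2+o(1)\big)$$
for a constant $c>0$. Hence $\nabla\Delta_s(\bar q)=0$.

Since $u_i^s=f_i(q,m^s)$, we obtain $v^s(\bar q)=v^{s^*}(\bar q)$ for all $s\in[\bar\theta]$. It remains to check that $v^{\bar\theta}(\bar q)=0$. In case (b), this is the definition of $\bar q$.

In case (a), the martingale property, Taylor's formula and (11) give
$$T_qU_i(\bar\theta)-U_i(\bar\theta)=O(|q-\bar q|^2).$$
The first-order conditions for $\hat q(\bar\theta)$ then reduce to $v^{\bar\theta}(\bar q)=0$.

In both cases $v^{s^*}(\bar q)=0$, so $\bar q=\mathrm{EQ}(\theta^*)$. $\square$

### 4.3 Proof of stability without externalities

*Proof of Theorem 3.* Write $x=|\theta-\bar\theta|$. The means $m^s(\bar q)$ coincide, so $\bar u_i=u_i^s(\bar q)$ does not depend on $s$. The gradient hypothesis and (11) give
$$|u_i^\theta(q)-\bar u_i|+\mathbb E|\theta'-\bar\theta|^2\le C\big(x^2+|q-\mathrm{EQ}(\theta)|^2\big).\tag{12}$$

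*Part 1.* We repeatedly improve a bound that holds in all equilibria. Suppose that every equilibrium continuation payoff $V_i$, at every belief, satisfies
$$\Big|V_i-\frac{\bar u_i}{1-\delta}\Big|\le A+Nx^2.\tag{13}$$
This holds for any $N\ge0$ with $A=2B/(1-\delta)$.

Fix a history, and let $D^2=\mathbb E|q-\mathrm{EQ}(\theta)|^2$. Consider the deviation in which player $i$ replaces each realization $q_i$ by $q_i+t(\mathrm{EQ}_i(\theta)-q_i)$. By strong monotonicity, the players' stage gains sum to at least $(t\mu-Ct^2)D^2$. Fix $t\in(0,1)$ so that this coefficient is positive.

By (12) and (13), the losses in discounted continuation payoffs sum to at most $C\delta(A+N(x^2+D^2))$. No deviation is profitable, so
$$D^2\le C_1\delta\big(A+N(x^2+D^2)\big).$$
If $2C_1\delta N\le1$, then
$$D^2\le2C_1\delta(A+Nx^2)\le2C_1\delta A+x^2.\tag{14}$$

If also $\delta N\le1$, the recursion for $V_i$ gives
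$$\Big|V_i-\frac{\bar u_i}{1-\delta}\Big|\le\delta A+C_2(x^2+D^2)\le(1+2C_1C_2)\delta A+2C_2x^2.$$
The constants $C_1$ and $C_2$ do not depend on $A$, $N$ or $\delta$. Take $N=2C_2$ and $\delta$ small. Then (13) implies the same bound with $A/2$ in place of $A$. By iteration it holds with $A=0$, and (14) proves Part 1.

*Part 2.* Relabeling the parameters leaves $\Lambda$ unchanged, so assume that $s^*=s_1$. Let $h$ be the log-odds of $s_2$ to $s_1$, minus its value at $\bar\theta$. For $|h|\le1$, Bayes' rule and Part 1 give
$$h'=h(1+\Lambda\cdot\xi)+E,\qquad \mathbb E|E|\le C|h|\big(|h|+\sqrt\delta\big).$$
The logarithmic condition gives $\alpha\in(0,1)$ with $\mathbb E|1+\Lambda\cdot\xi|^\alpha<1$. By subadditivity of $t\mapsto t^\alpha$ and Jensen's inequality, there are $h_0>0$ and $\kappa<1$ such that
$$\mathbb E|h'|^\alpha\le\kappa|h|^\alpha$$
whenever $|h|\le h_0$ and $\delta$ is small.

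Let $k_0$ be the first stage at which $|h^k|>h_0$. The process $|h^{k\wedge k_0}|^\alpha$ is a nonnegative supermartingale, so
$$\Pr(k_0<\infty)\le(|h^1|/h_0)^\alpha.$$
Moreover, $\mathbb E\sum_{k<k_0}|h^k|^\alpha<\infty$. By Part 1, also $\mathbb E\sum_{k<k_0}|q^k-\bar q|^2<\infty$. Thus $(\theta^k,q^k)\to(\bar\theta,\bar q)$ almost surely on $\{k_0=\infty\}$.

Near $\bar\theta$, the quantities $|h^1|$ and $|\theta^1-\bar\theta|$ are comparable, which gives the stated bound. For other priors, it holds after enlarging $C$. $\square$

## 5. Extensions

**(1) Learning without identifiability.** The equilibrium of Theorem 1 is constructed without Assumption 2. Estimate (9) applies to every pair of parameters that can be distinguished on a dense subset of $K$. Hence $\bar\theta\otimes\bar\theta$ almost surely assigns no mass to such pairs. Since $s^*$ has conditional law $\bar\theta$, the limit belief almost surely assigns no mass to parameters that can be distinguished from $s^*$ on a dense set.

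**(2) Games with finite strategy sets.** The ability to make small adjustments is essential. Consider a finite game in which $G(\theta^1)$ has a profile of strictly dominant strategies, and all parameters generate the same signal distribution at that profile. If $2B\delta/(1-\delta)$ is less than the smallest dominance gap, every equilibrium repeats that profile forever, whatever the externalities.

## 6. Concluding Remarks

We have shown that players who affect each other's payoffs can enforce exploration that none of them would undertake alone. In symmetric market games satisfying Assumptions 1–2, this is enough to learn the true parameter at every positive discount factor. In smooth monotone games with impatient players, first-order externalities permit complete learning, while fixed points without them are absorbing in all equilibria.

Theorems 1 and 2 are existence results, and they rely on observed strategies and public randomization. We do not claim that every equilibrium learns, or that the equilibria we construct are efficient. The amount of exploration in Theorem 1 may be very small.

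Two questions remain open. The first is whether Theorem 1 extends to asymmetric games at every discount factor. The second is whether its equilibrium can always be chosen so that play converges to the Nash equilibrium of the stage game.
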